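# Relapses of Basis Preconditioners Along the Central Path in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods that use a basis preconditioner often switch to it once, expecting it to stay good as the barrier parameter decreases. We determine how far this expectation is justified on the central path of a strictly feasible linear program with $n$ variables.

We say that a relapse at level $k$ occurs when some basis confines the preconditioned spectrum to $[1,1+k/n]$ and, later on the path, every basis leaves an eigenvalue of at least $1+2k/n$. Relapses are impossible for $k\le n/(\sqrt n+2)^2$, where the basis is already optimal, and possible for $n/(n-1)<k\le n$ when $n\ge4$. For large $n$ and $3\le k\le n$, the largest possible number of relapses is $(2n/k)^{\Theta(k)}$.

In our example, after each relapse every basis leaves an eigenvalue exceeding $n/100$, and the conjugate gradient method of Al-Jeiroudi, Gondzio and Hall stagnates on the Newton system for $\lfloor n/16\rfloor$ iterations. We assume exact arithmetic and place no bound on the size of the data.

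## 1 Introduction

This paper deals with the linear systems that a primal-dual interior point method solves on its way to the optimum of the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Throughout, $A\in\mathbb R^{m\times n}$ has rank $m$, $1\le m<n$, and both problems have strictly feasible points. For each $\mu>0$ there is then a unique feasible point $(x(\mu),y(\mu),s(\mu))$ with $x_js_j=\mu$ for all $j$. These points form the central path.

Let $\Theta$ be the diagonal matrix with entries $\theta_j=x_j/s_j$, and partition $A=[B,N]$ with $B$ square and nonsingular. Al-Jeiroudi, Gondzio and Hall [1] solve the Newton system by preconditioned conjugate gradients (PCG), with matrix and preconditioner

$$K=\begin{bmatrix}\Theta_B^{-1}&&B^T\\&\Theta_N^{-1}&N^T\\B&N&\end{bmatrix},\qquad P=\begin{bmatrix}&&B^T\\&\Theta_N^{-1}&N^T\\B&N&\end{bmatrix}.$$

They use the *greedy basis*, found by scanning the columns in decreasing order of $\theta_j$ and keeping each one that is independent of those already kept. They prove that the eigenvalues of $P^{-1}K$ are real and at least one.

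Their implementation begins with a direct solver. It changes to PCG for the remaining iterations once $3m/4$ entries of $\Theta^{-1}$ are small and the relative duality gap is at most $10^{-2}$. A natural improvement would be to test the quality of the preconditioner itself, and to switch when the spectrum of $P^{-1}K$ is tightly clustered. We ask how tight the cluster must be for it to persist, and how often it can be lost otherwise.

Write $1+\tau_B(\mu)$ for the largest eigenvalue of $P^{-1}K$ at the central point with parameter $\mu$. Let $\tau_*(\mu)=\min_B\tau_B(\mu)$, the minimum being over all bases. A linear program has $R$ *relapses at level* $k>0$ if there are parameters

$$\mu_1>\mu_1'>\mu_2>\mu_2'>\dots>\mu_R>\mu_R'>0 \tag{1}$$

such that $\tau_*(\mu_r)\le k/n$ and $\tau_*(\mu_r')\ge 2k/n$ for every $r$. Let $R(n,k)$ be the largest number of such relapses among programs with $n$ variables. We prove three results.

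(i) The threshold for a relapse is $k=1+o(1)$. We have $R(n,k)=0$ for $k\le n/(\sqrt n+2)^2$, and $R(n,k)\ge1$ for $n\ge4$ and $n/(n-1)<k\le n$. A basis which passes the first of these tests is already optimal (Section 3).

(ii) There are absolute constants $c_1,c_2>0$ such that, for large $n$ and $3\le k\le n$,

$$(2n/k)^{c_1k}\le R(n,k)\le(2n/k)^{c_2k}. \tag{2}$$

(iii) For large $n$, the lower bound is attained by a program with a unique nondegenerate optimal basis, and its relapses are severe. At the good points the greedy basis itself has $\tau_B\le k/n$. At the bad points every basis has $\tau_B\ge n/100$, and the method of [1] needs more than $n/16$ iterations to bring the $K$-norm of the error below one sixth of its initial value (Theorem 9).

Earlier bounds for basis preconditioners concern one scaling $\Theta$ at a time. Monteiro, O'Neal and Tsuchiya [11] bound the condition number for the greedy basis in terms of $A$ alone. Schork and Gondzio [15] use maximum volume bases, for which $\tau_B\le m(n-m)$. The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [10] would give $\tau_*\le n-1$, so the order $n$ in (iii) is conjecturally the worst possible. The moment at which to change to the related preconditioner of Oliveira and Sorensen [13] has been studied through heuristics and experiments [5, 6]. We know of no earlier study of the number of relapses.

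The closest work concerns the shape of the central path. Deza, Nematollahi and Terlaky [9] force it past all the vertices of a cube by adding exponentially many redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [2] and Allamigeon, Gaubert and Vandame [4] obtain a number of segments that is exponential in $n$. We take from [2, 4] the idea of doubling a path by adding a few variables on a new scale. In the other direction, the degree of the central curve [8] and the straight line complexity of the path [3] are at most exponential in $n$. These results do not yield (2). Its upper bound is polynomial for fixed $k$, and its lower bound requires a path on which the whole scaled tableau returns repeatedly to norm at most $\sqrt{k/n}$.

Section 2 collects the formulae we need, and Section 3 locates the threshold. Section 4 proves the upper bound. Section 5 shows how to make a central path repeat itself, and Section 6 uses this to build the example. Section 7 contains our conclusions.

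## 2 The preconditioner on the central path

We use $B$ and $N$ for index sets as well as matrices. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Quotients of vectors are taken componentwise.

### 2.1 The spectrum and the PCG error

Define the tableau $T=B^{-1}N$ and the scaled tableau

$$W=\Theta_B^{-1/2}T\,\Theta_N^{1/2}.$$

On the central path $W_{ij}=T_{ij}x_j/x_i$. A positive rescaling of the variables changes $\Theta$ but leaves $W$ unchanged.

The matrix $KP^{-1}$ is block triangular. Its first diagonal block is similar to $I+WW^T$, and the other two are identities (see [1, Section 5.1]). Hence $\tau_B=\|W\|^2$. The eigenvalues of $I+WW^T$ are also those of the pencil $(A\Theta A^T,\,B\Theta_BB^T)$.

Consider the system with matrix $K$, unknowns $(\Delta x,\Delta y)$ and right-hand side $(f,0)$. By PCG we always mean the method implemented in [1], which starts from $\Delta x_N=\Theta_Nf_N$, $\Delta x_B=-T\Delta x_N$, $\Delta y=0$. Let $\mathrm{err}_j$ be the $K$-norm of its error after $j$ iterations.

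**Lemma 1** *Let $\sigma_l$ be the nonzero singular values of $W$ and $g_l$ the left singular vectors. Put $\hat f=\Theta^{1/2}f$ and $r=\hat f_B+W\hat f_N$. There is a polynomial $\phi_j$ of degree at most $j$, with $\phi_j(0)=1$, such that*

$$\mathrm{err}_j^2=\sum_l\phi_j(1+\sigma_l^2)^2\,\frac{\sigma_l^2}{1+\sigma_l^2}\,(g_l^Tr)^2. \tag{3}$$

**Proof** Let $C=I+W^TW$, and let $d^{(j)}$ be the error in $\Theta_N^{-1/2}\Delta x_N$. The analysis in [1, equations (18), (20), (23)], which follows [14], gives three facts. The iterates satisfy $A\Delta x=0$, the $K$-norm of the error is the $\Theta^{-1}$-norm of the error in $\Delta x$, and $d^{(j)}=\phi_j(C)d^{(0)}$. Thus $\mathrm{err}_j^2=(d^{(j)})^TCd^{(j)}$.

The exact value of $\Theta_N^{-1/2}\Delta x_N$ is $C^{-1}(\hat f_N-W^T\hat f_B)$ and its initial value is $\hat f_N$. Hence $d^{(0)}=C^{-1}W^Tr$, and the singular value decomposition gives (3). □

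At a central point, the Newton step towards any smaller value of the barrier parameter has a right-hand side proportional to $(s,0)$. We call this *the Newton system*. For it, $r$ is proportional to $e+We$.

### 2.2 The dictionary form

For a fixed basis put $w=(x_B,s_N)$ and $z=(s_B,x_N)$, both indexed by $\{1,\dots,n\}$. The central path is the positive solution of

$$w=q+Mz,\qquad z_iw_i=\mu,\qquad\text{where}\quad q=\begin{bmatrix}B^{-1}b\\c_N-T^Tc_B\end{bmatrix},\quad M=\begin{bmatrix}0&-T\\T^T&0\end{bmatrix}.$$

With $Z=\operatorname{diag}(z)$, define the skew-symmetric matrix

$$G=\mu^{-1}ZMZ=\begin{bmatrix}0&-W\\W^T&0\end{bmatrix}.$$

Then

$$\|G\|^2=\tau_B,\qquad G_{ij}=\frac{\mu M_{ij}}{w_iw_j},\qquad \frac qw=e-Ge. \tag{4}$$

The Jacobian of the equations $z_i(q+Mz)_i=\mu$ with respect to $z$ is $\mu(I+G)Z^{-1}$. It is nonsingular, so the path is analytic in $\mu$. The first estimate below is a form of the near-monotonicity property of Vavasis and Ye [18].

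**Lemma 2** *Let $\mu'\le\mu$. Then $w(\mu')\le2n\,w(\mu)$ and $\tau_B(\mu')\le(\mu/\mu')^{6\sqrt n}\,\tau_B(\mu)$.*

**Proof** Let primes denote values at $\mu'$. Skew symmetry gives $(z-z')^T(w-w')=0$, that is,

$$\sum_i\left(\frac{w_i'}{w_i}+\frac{z_i'}{z_i}\right)=n\left(1+\frac{\mu'}{\mu}\right)\le2n.$$

Next let $d_i=d\log z_i/d\log\mu$. Differentiating the path equations gives $(I+G)d=e$, so $\|d\|\le\sqrt n$. Therefore $z_i'/z_i\le(\mu/\mu')^{\sqrt n}$, and $\|G'\|\le(\mu/\mu')^{2\sqrt n+1}\|G\|$. Squaring gives the second claim. □

## 3 The threshold for a relapse

**Theorem 3** *(a) If $\tau_B(\mu_0)\le(\sqrt n+2)^{-2}$, then $B$ is the unique optimal basis, and $\tau_B(\mu)\le\frac{16}9\tau_B(\mu_0)$ for all $\mu\le\mu_0$. Hence $R(n,k)=0$ for $0<k\le n/(\sqrt n+2)^2$.*

*(b) If $n\ge4$ and $n/(n-1)<k\le n$, then $R(n,k)\ge1$.*

**Proof** (a) Let $G_0=G(\mu_0)$ and $\delta=\|G_0\|$, so that $\delta\sqrt n\le1-2\delta$. Since $\|G_0e\|<1$, (4) gives $q>0$. Thus $B$ is the unique optimal basis.

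For $t\in(0,1]$ put $\omega=w(t\mu_0)/w(\mu_0)$ and $\gamma=\|\omega-e\|$. Subtracting the equations $w=q+Mz$ at the two parameters gives

$$\omega-e=-(1-t)G_0e+tG_0(e/\omega-e).$$

Suppose that $\gamma\le1-t/2$. Then every $\omega_i\ge t/2$, so $\gamma\le(1-t)\delta\sqrt n+2\delta\gamma$, and therefore $\gamma\le1-t$. Thus $\gamma$ never lies in $(1-t,\,1-t/2]$. It is continuous and vanishes at $t=1$, so $\gamma\le1-t$ throughout.

Let $a=\max_{i\in B}(1-\omega_i)_+$ and $a'=\max_{i\in N}(1-\omega_i)_+$. Then $a^2+a'^2\le(1-t)^2$, and

$$2(1-a)(1-a')=(1-a-a')^2+1-a^2-a'^2\ge(1-a-a')^2+t(2-t).$$

The right-hand side is at least $3t/2$. This is immediate for $t\le1/2$. For $t>1/2$ we have $1-a-a'\ge(3t-1)/2>0$, and the excess over $3t/2$ is at least $(5t^2-4t+1)/4>0$. By (4),

$$\|W(t\mu_0)\|\le\frac{t\,\delta}{(1-a)(1-a')}\le\frac43\,\delta .$$

(b) Minimise $x_1+\dots+x_{n-1}$ subject to $x_1+\dots+x_{n-1}-x_n=1$ and $x\ge0$. On the central path $x_1=\dots=x_{n-1}=\xi$, $x_n=(n-1)\xi-1$ and $\mu/\xi+\mu/x_n=1$. The basis $\{n\}$ has $\tau_B=(n-1)\xi^2/x_n^2$. This tends to $1/(n-1)<k/n$ as $\mu\to\infty$, and to infinity as $\mu\to0$. Every other basis has $\tau_B\ge n-2\ge2k/n$ for all $\mu$. □

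## 4 Bounding the number of relapses

In this section $1\le k\le n$. Call a basis *good at* $\mu$ if $\tau_B(\mu)\le k/n$. By (4), such a basis satisfies

$$\sum_i\left(1-\frac{q_i}{w_i(\mu)}\right)^2=\|Ge\|^2\le k. \tag{5}$$

We first count the bases that are ever good, and then the relapses of a single basis.

### 4.1 The number of good bases

The idea that a basis is determined by its pattern of infeasibilities comes from the theory of linear complementarity problems [17].

**Lemma 4** *At most $(9n/k)^k$ bases are good somewhere on the central path.*

**Proof** Attach to each basis the three disjoint sets

$$\{i:q_i<0\},\qquad\{i\in B:q_i=0\},\qquad\{i\in N:q_i=0\}.$$

We claim that they determine the basis. Let $B$ and $B'$ have primal-dual basic solutions $(\bar x,\bar s)$ and $(\bar x',\bar s')$. The difference $\bar x-\bar x'$ lies in the null space of $A$ and $\bar s-\bar s'$ lies in the range of $A^T$, so

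$$0=-(\bar x-\bar x')^T(\bar s-\bar s')=\sum_{i\in B\triangle B'}q_iq_i'.$$

If the three sets agree, every term is nonnegative, and so $q_i=q_i'=0$ on $B\triangle B'$. But $B$ and $B'$ agree where $q$ vanishes. Hence $B=B'$.

For a good basis, (5) shows that the three sets have at most $k$ elements in total. The number of possibilities is at most

$$\sum_{j\le k}3^j\binom nj\le3^k(n/k)^k(1+k/n)^n\le(9n/k)^k.\qquad\square$$

### 4.2 Relapses of a single basis

We use the two-homogeneous Bézout theorem [12]. Consider $n_1+n_2$ polynomials in two groups of $n_1$ and $n_2$ complex unknowns, where the $i$th polynomial has degrees at most $(d_i,d_i')$ in the two groups. The number of isolated common zeros is at most the coefficient of $\zeta_1^{n_1}\zeta_2^{n_2}$ in $\prod_i(d_i\zeta_1+d_i'\zeta_2)$.

Dedieu, Malajovich and Shub [7] used bounds of this kind to study the curvature of the central path. A direct application here would give an exponential estimate. We avoid this by showing that, between two distant good points, all but $O(k)$ rows and columns of the tableau can be discarded.

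**Lemma 5** *Fix a basis $B$. Suppose that parameters (1) satisfy $\tau_B(\mu_r)\le k/n$ and $\tau_B(\mu_r')\ge2k/n$ for all $r$. Then*

$$R\le2+9\sqrt n\,\log(3600n^3)+4n(n+1)\,3^k(2n/k)^{8k}.$$

**Proof** Put $\delta=\sqrt{k/n}\le1$ and $\bar\mu=\mu_1/(3600n^3)$. By Lemma 2,

$$\log(\mu_r/\mu_r')\ge1/(9\sqrt n). \tag{6}$$

So at most $1+9\sqrt n\log(3600n^3)$ indices have $\mu_r>\bar\mu$. It remains to count the indices $r<R$ with $\mu_r\le\bar\mu$, and we may assume that there is one. Their intervals $[\mu_r',\mu_r]$ are disjoint and lie in $[\mu_R,\bar\mu]$.

*Discarding most of the tableau.* Let $E$ consist of the indices $i$ for which $q_i/w_i\notin[1/2,3/2]$ at $\mu_1$ or at $\mu_R$. By (5), $h=|E|\le8k$. For $i\notin E$ and $\mu\in[\mu_R,\mu_1]$, Lemma 2 gives

$$w_i(\mu)\ge\frac{w_i(\mu_R)}{2n}\ge\frac{w_i(\mu_1)}{6n}.$$

Let $M^\circ$ and $G^\circ$ keep those entries of $M$ and $G$ which have both indices outside $E$, and be zero elsewhere. By (4), for $\mu\in[\mu_R,\bar\mu]$,

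$$\|G^\circ(\mu)\|\le36n^2\,\frac{\mu}{\mu_1}\,\|G^\circ(\mu_1)\|\le\frac{\delta}{100n}.$$

Consider the linear program whose dictionary has the same vector $q$ and the matrix $\tilde M=M-M^\circ$. For $\mu\in[\mu_R,\bar\mu]$ and $z=z(\mu)$, the vector $w'=q+\tilde Mz$ satisfies $z_iw_i'=\mu p_i$, where $p=e-G^\circ e$ and $\|p-e\|\le1/100$. In particular, the new program is strictly feasible. Let $(\tilde z,\tilde w)$ be its central point at $\mu$, and put $u=\tilde z/z$ and $\gamma=\|u-e\|$.

The identity $(z-\tilde z)^T(w'-\tilde w)=0$ reads $\sum_i(1-u_i)(p_i-1/u_i)=0$. Hence

$$\frac{\gamma^2}{1+\gamma}\le\sum_i\frac{(1-u_i)^2}{u_i}=\sum_i(1-u_i)(p_i-1)\le\frac\gamma{100},$$

so $\gamma\le1/99$. The scaled matrix of the new program is $\tilde G=U(G-G^\circ)U$, with $U=\operatorname{diag}(u)$. For the indices being counted it follows that

$$\|\tilde G(\mu_r)\|<1.1\,\delta,\qquad\|\tilde G(\mu_r')\|>1.3\,\delta.$$

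*Counting the crossings.* Choose $\rho\in(1.1\delta,1.3\delta)$ that is not a singular value of $\tilde G(\bar\mu)$. Each interval being counted contains a $\mu$ with $\|\tilde G(\mu)\|=\rho$. There $(\tilde z(\mu),\mu)$ solves

$$z_i(q+\tilde Mz)_i=\mu\quad(1\le i\le n),\qquad\det\big(\rho^2\mu^2I+(Z\tilde MZ)^2\big)=0. \tag{7}$$

These solutions are isolated in $\mathbb C^{n+1}$. Indeed, near each of them the first $n$ equations define $z$ as a holomorphic function of $\mu$, because their Jacobian is nonsingular. Along the path the determinant is analytic, and it is nonzero at $\bar\mu$, so its zeros are isolated.

Group the unknowns into $(z_E,\mu)$ and the remaining $n-h$. Every nonzero entry of $\tilde M$ has an index in $E$. Thus the first $n$ equations of (7) have degrees at most $(2,1)$, and the last has degrees at most $(4n,2n)$. The number of isolated solutions is at most

$$2n\,2^{h+1}\binom{n+1}{h+1}\le4n(n+1)\,2^h\binom nh.$$

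Finally, $\binom nh\le(n/k)^h(1+k/n)^n\le3^k(n/k)^h$ and $h\le8k$. □

**Theorem 6** *There is an absolute constant $c_2$ such that $R(n,k)\le(2n/k)^{c_2k}$ for $1\le k\le n$.*

**Proof** Assign to each $\mu_r$ in (1) a basis attaining $\tau_*(\mu_r)$. Since $\tau_B\ge\tau_*$, the pairs assigned to any one basis satisfy the assumptions of Lemma 5. So $R$ is at most the product of the bounds in Lemmas 4 and 5. The inequalities $2n/k\ge2$ and $(2n/k)^k\ge n$ allow the remaining factors to be absorbed into $c_2$. □

## 5 Repeating a central path

Let $Q$ be a linear program with data $(A,b,c)$. For $t>0$ define the program $F_t(Q)$, with four more variables and two more constraints:

$$\begin{aligned}\min\quad&c^Tx+tu+t^2v\\ \text{s.t.}\quad&Ax=(1+u)\,b,\\&u+\bar u=t^2,\\&c^Tx+\bar v-v=t,\qquad x,u,\bar u,v,\bar v\ge0.\end{aligned} \tag{8}$$

We show that, for large $t$, its central path passes twice through multiples of chosen central points of $Q$. The *early* passage has $\mu$ of order $t^4$ and the *late* passage has $\mu$ of order one.

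For any real matrix $W$ define

$$\hat b=e+We,\qquad\hat c=e-W^Te,\qquad\alpha=e^T\hat b,\qquad\beta=e^T\hat c.$$

If $W$ is a scaled tableau on the central path, then (4) gives $\hat b=q_B/x_B$ and $\hat c=q_N/s_N$. When $\alpha,\beta>0$, put

$$\mathcal E(W)=\begin{bmatrix}W&\dfrac{\hat b}{1+\alpha}&0\\[2mm]0&\dfrac1{1+\alpha}&0\\[2mm]-\dfrac{\hat c^T}{1+\beta}&0&-\dfrac1{1+\beta}\end{bmatrix},\qquad\mathcal L(W)=\begin{bmatrix}W&0&0\\0&0&0\\0&0&0\end{bmatrix}.$$

Both maps are continuous. The map $\mathcal L$ appends two ones to each of $\hat b$ and $\hat c$. The map $\mathcal E$ replaces these vectors by

$$\frac{2+\alpha}{1+\alpha}\,(\hat b,1,0)\qquad\text{and}\qquad\frac{2+\beta}{1+\beta}\,(\hat c,0,1). \tag{9}$$

In both cases $\alpha$ and $\beta$ increase by two.

A *mark* of $Q$ is a pair $(\nu,B)$ such that the basic solution of $B$, feasible or not, has objective value zero, and the scaled tableau of $B$ at the central point with parameter $\nu$ has $\alpha,\beta>0$. A list of marks $(\nu_1,B_1),\dots,(\nu_p,B_p)$ is *$\Gamma$-separated* if $\nu_i>\Gamma\nu_{i+1}$ for $i<p$ and, at each $\nu_i$, we have $\theta_j>\Gamma$ for $j\in B_i$ and $\theta_j<1/\Gamma$ otherwise.

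**Lemma 7** *Let $Q$ have a $\Gamma$-separated list of marks with scaled tableaux $W_1,\dots,W_p$, where $\Gamma\ge4$. For all large $t$, after a rescaling of its four new variables, $F_t(Q)$ has a $(\Gamma/4)$-separated list of $2p$ marks. As $t\to\infty$, their scaled tableaux tend to*

$$\mathcal E(W_1),\dots,\mathcal E(W_p),\ \mathcal L(W_1),\dots,\mathcal L(W_p).$$

*At both marks derived from $(\nu_i,B_i)$, the vector $x$ is a positive multiple of the central point $x(\nu_i)$ of $Q$.*

**Proof** Fix a mark $(\nu,B)$. Its basic solution has value zero, so $c^Tx(\nu)=q_N^Tx_N(\nu)=\beta\nu$. The duality gap is $(\alpha+\beta)\nu$, since $\alpha+\beta$ is the number of variables of $Q$. Hence $b^Ty(\nu)=-\alpha\nu$.

*The central points.* Give the constraints of (8) the multipliers $y'$, $-\pi$ and $-\eta$. The dual slacks of $x,u,\bar u,v,\bar v$ are then

$$(1+\eta)c-A^Ty',\qquad t+b^Ty'+\pi,\qquad\pi,\qquad t^2-\eta,\qquad\eta.$$

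For $u,\eta\in(0,t^2)$ set

$$x=(1+u)x(\nu),\qquad y'=(1+\eta)y(\nu),\qquad\mu=(1+u)(1+\eta)\nu,$$

$$\bar u=t^2-u,\qquad\pi=\mu/\bar u,\qquad v=\mu/(t^2-\eta),\qquad\bar v=\mu/\eta.$$

All the conditions for a central point with parameter $\mu$ now hold, except for the complementarity condition of $u$ and the last constraint of (8). These two are equivalent to

$$\frac1u-\frac1{t^2-u}+\frac\alpha{1+u}=\frac t\mu,\qquad\frac1\eta-\frac1{t^2-\eta}+\frac\beta{1+\eta}=\frac t\mu. \tag{10}$$

For the early point, put $u=t^2U$ and $\eta=t^2V$, and multiply (10) by $t^2$. The resulting equations are smooth in $1/t$. At $1/t=0$ they become

$$\frac{1+\alpha}U=\frac1{1-U},\qquad\frac{1+\beta}V=\frac1{1-V},$$

with solution $U=(1+\alpha)/(2+\alpha)$, $V=(1+\beta)/(2+\beta)$. Both values lie in $(1/2,1)$.

For the late point, put $u=U/t$ and $\eta=V/t$, and divide (10) by $t$. The equations are again smooth in $1/t$, and at $1/t=0$ they become $1/U=1/V=1/\nu$.

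In both cases the limiting Jacobian is diagonal and nonsingular. The implicit function theorem gives solutions for all large $t$, converging to these limits. In particular, $F_t(Q)$ is strictly feasible.

*The scaled tableaux.* The first constraint of (8) is equivalent to $x_B=(1+u)q_B-Tx_N$, and it implies $c^Tx=q_N^Tx_N$.

At the early point use the basis $B\cup\{u,v\}$. Its dictionary is

$$x_B=(1+t^2)q_B-Tx_N-q_B\bar u,\qquad u=t^2-\bar u,\qquad v=-t+q_N^Tx_N+\bar v.$$

Its basic solution has value $t^3-t^3=0$. The old block of the scaled tableau is exactly $W$. The column of $\bar u$ has entries $\hat b\,\bar u/(1+u)$ in the old rows and $\bar u/u$ in the row of $u$. The row of $v$ has entries $-\hat c^T(t^2-\eta)/(1+\eta)$ in the old columns and $-(t^2-\eta)/\eta$ in the column of $\bar v$. The other new entries vanish. In the limit $(1-U)/U=1/(1+\alpha)$ and $(1-V)/V=1/(1+\beta)$, which gives $\mathcal E(W)$.

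At the late point use the basis $B\cup\{\bar u,\bar v\}$, whose basic solution also has value zero. Its new rows are $\bar u=t^2-u$ and $\bar v=t+v-q_N^Tx_N$. Here $u,\bar u,v,\bar v$ have orders $t^{-1},t^2,t^{-2},t$, and $x\to x(\nu)$. Every new entry of the scaled tableau tends to zero, which gives $\mathcal L(W)$.

Both limits have positive $\alpha$ and $\beta$, so both pairs are marks for large $t$.

*Separation.* At late points $\mu\to\nu$. At early points $\mu/t^4\to UV\nu$, with $UV\in(1/4,1)$. Thus the parameters are in the stated order, with consecutive ratios above $\Gamma/4$. The old entries of $\Theta$ are multiplied by $(1+u)/(1+\eta)$, whose limit lies in $(1/2,2)$.

Finally, replace the new variables by $t^{1/2}u$, $t^{-1/2}\bar u$, $t^{1/2}v$ and $t^{-1/2}\bar v$. Since $\theta_j=x_j^2/\mu$, their entries in $\Theta$ have the following orders.

| | $u$ | $\bar u$ | $v$ | $\bar v$ |
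|---|---|---|---|---|
| early | $t$ | $t^{-1}$ | $t$ | $t^{-1}$ |
| late | $t^{-1}$ | $t^{3}$ | $t^{-3}$ | $t$ |

In each row the basic entries tend to infinity and the nonbasic entries tend to zero. □

Applying Lemma 7 repeatedly, and using the continuity of $\mathcal E$ and $\mathcal L$, we obtain the following.

**Corollary 8** *Let $\Gamma\ge1$, and let $Q$ have a $4^L\Gamma$-separated list of marks with scaled tableaux $W_1,\dots,W_p$. Then $L$ applications of (8), with suitable values of $t$ and rescalings, give a program with a $\Gamma$-separated list of $2^Lp$ marks. The list consists of consecutive groups of $p$ marks, one for each composition $\Phi$ of $L$ maps from $\{\mathcal E,\mathcal L\}$. The scaled tableaux in that group are as close as we wish to $\Phi(W_1),\dots,\Phi(W_p)$.*

## 6 A linear program with many relapses

**Theorem 9** *Let $n$ be sufficiently large, let $\Gamma\ge1$, and put $L=\lfloor n/100\rfloor$. There is a linear program with $n$ variables, $m=\lfloor n/2\rfloor$ constraints and a unique nondegenerate optimal basis, with the following property. For every $k\in[3,n]$ there are parameters (1), with*

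$$R=\sum_{1\le j\le k/3}\binom Lj,$$

*such that:*

*(a) at each $\mu_r$ and $\mu_r'$, the entries of $\Theta$ exceed $\Gamma$ on the greedy basis and are below $1/\Gamma$ elsewhere;*

*(b) at each $\mu_r$, the greedy basis has $\tau_B\le k/n$;*

*(c) at each $\mu_r'$, PCG with the greedy basis, applied to the Newton system, has $\mathrm{err}_j\ge\mathrm{err}_0/6>0$ for all $j\le n/16$;*

*(d) at each $\mu_r'$, every basis has $\tau_B\ge n/100$, and for every basis there is a right-hand side $(f,0)$ for which $\mathrm{err}_j\ge\mathrm{err}_0/3>0$ for all $j\le n^{1/3}/10$.*

**Proof** We build a program with one bad point followed by one good point, and repeat its path.

*The initial program.* Put $J=\lfloor n/8\rfloor$ and $H=\lfloor n^{1/3}/10\rfloor$. Let $\ell_i=3+12i^2$ for $0\le i\le H$, and let $\ell_*$ be the least odd integer not below $n/100+2$. A small $\varepsilon>0$ and then a large $\Omega$ will be chosen below, depending only on $n$. Let $T_0$ be the direct sum of these blocks:

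- for $l=1,\dots,J$, the rank one matrix $\begin{bmatrix}1\\-1\end{bmatrix}\begin{bmatrix}\Omega^l+\frac12&-\Omega^l\end{bmatrix}$;
- for each $\ell$ among $\ell_0,\dots,\ell_H,\ell_*$, six copies of a *row block*, which is a single row with $\ell-1$ entries, half equal to $1-\varepsilon$ and half equal to $-(1-\varepsilon)$.

For large $n$ these use fewer than $0.34n$ rows and $0.34n$ columns. Add zero rows and columns until $T_0$ has $m_0=m-2L$ rows and $d_0=n-m-2L$ columns. Both numbers are at least $0.47n$.

Let $Q$ have data

$$A_0=[I,T_0],\qquad b_0=e+T_0e,\qquad c_0=(0,\ e-T_0^Te).$$

The entries of $b_0$ are $(3/2,1/2)$ on each rank one block and $1$ elsewhere. The nonbasic costs are $1$, $\varepsilon$ or $2-\varepsilon$. Thus the identity basis $B_0$ has $q>0$, and it is optimal with value zero. The property $q>0$ passes to the late basis in (8), so the final program will have a unique nondegenerate optimal basis.

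The point $x=s=e$ is central for $Q$ at $\nu=1$. There the scaled tableau of $B_0$ is $T_0$, with $\alpha=m_0$ and $\beta=d_0$. As $\nu\to0$ the scaled tableau tends to zero. Take the marks $(1,B_0)$ and $(\nu_0,B_0)$ with $\nu_0$ small, and rescale the variables so that the list is $4^L\Gamma$-separated.

Apply Corollary 8. For each composition $\Phi$ we obtain a *bad mark* followed by a *good mark*. Their scaled tableaux are as close as we wish to $\Phi(T_0)$ and $\Phi(0)$. Keep the compositions with at most $k/3$ factors $\mathcal E$, and delete the first bad mark and the last good mark. This leaves the $R$ pairs (1). Separation implies that the marked bases are the greedy ones, which proves (a).

In the next two steps we prove strict inequalities for the finitely many matrices $\Phi(0)$ and $\Phi(T_0)$. They carry over to the marks when $\nu_0$ and the approximation errors, which are chosen last, are small enough.

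By (9), $\hat b$ and $\hat c$ remain nonnegative as the factors of $\Phi$ are applied, and their zero entries remain zero. Also $\alpha,\beta\ge0.47n$ at every stage. The entries of $\hat b$ and $\hat c$ therefore grow by a total factor of at most

$$\left(1+\frac1{0.47n}\right)^L<1.03. \tag{11}$$

*Proof of (b).* Start from the zero matrix, for which $\hat b=e$ and $\hat c=e$. Each factor $\mathcal E$ adds a column $\bar u$ with squared norm

$$\frac{\|\hat b\|^2+1}{(1+\alpha)^2}\le\frac{1.03}{1+\alpha}<\frac{2.2}n.$$

The same bound holds for the row $v$ that it adds. By (9), $\hat b$ vanishes on the rows $v$ and $\hat c$ vanishes on the columns $\bar u$. Hence these rows and columns meet only in zero entries.

If $\Phi$ has $j$ factors $\mathcal E$, then $\Phi(0)$ is, up to permutations, a direct sum of two blocks, each with squared Frobenius norm at most $2.2j/n$. For $j\le k/3$ this gives $\|\Phi(0)\|^2\le(k-0.8)/n$, which proves (b).

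*Proof of (c).* Write $\Phi(T_0)=D+D'$, where $D$ consists of the $J$ rank one blocks. The remainder $D'$ and the vector $\hat b$ of $\Phi(T_0)$ do not depend on $\Omega$. The nonzero singular values of $D$ are $2\Omega^l+O(1)$. The corresponding left singular vectors are $(1,-1)/\sqrt2$ on the two rows of block $l$.

As $\Omega\to\infty$ the gaps between these singular values, and their distance from zero, tend to infinity. By the perturbation theorems of Weyl and Wedin [16], $\Phi(T_0)$ has simple singular values $\sigma_l=2\Omega^l+O(1)$ whose left singular vectors $g_l$ tend, up to sign, to those of $D$. On block $l$ the vector $\hat b$ is $(3/2,1/2)$ times a factor of at least one. So, for large $\Omega$ and $\lambda_l=1+\sigma_l^2$,

$$\frac{\sigma_l^2}{1+\sigma_l^2}(g_l^T\hat b)^2>0.49\quad(l\le J),\qquad\lambda_{l+1}>20J\lambda_l\quad(l<J).$$

By (11) we also have $\|\hat b\|^2\le1.5\cdot1.03\,e^T\hat b<0.78n$, since $e^T\hat b=m$.

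Normalise the Newton system so that $r=\hat b$ in (3). Then $0<\mathrm{err}_0^2<0.78n$. The intervals $[\lambda_l/2,\,10J\lambda_l]$ are disjoint, so at least $J-j$ of them contain the modulus of no root of $\phi_j$. For such an $l$, each root $\zeta$ satisfies $|1-\lambda_l/\zeta|\ge1-1/(10J)$. Hence $|\phi_j(\lambda_l)|\ge0.9$ when $j\le J$. For $j\le n/16$ and large $n$ we obtain

$$\mathrm{err}_j^2\ge(n/16-1)\cdot0.81\cdot0.49>0.024n>\mathrm{err}_0^2/36.$$

*Proof of (d).* Undo the rescaling of the variables of $Q$, which does not affect any scaled tableau. By induction from (8), the final constraint matrix has the form

$$A=\begin{bmatrix}A_0&b_0p^T\\p'c_0^T&*\end{bmatrix}$$

for some vectors $p$ and $p'$. By Lemma 7, at a bad mark all the variables of $Q$ have the same value, and hence the same entry $\theta$ in $\Theta$.

A row block, together with its identity column, has $\ell$ columns. They are of three kinds, with coefficient $1$, $1-\varepsilon$ or $-(1-\varepsilon)$, and the kind determines the cost.

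Let $B$ be any basis. At most one row block has no basic column, since two such rows of $B$ would be proportional. At most one row block has two or more basic columns. Indeed, two columns from one row block have a nontrivial combination which is a multiple of $(0,p')$, so two such pairs would be dependent. Among the six copies with a given $\ell$, at least four therefore have exactly one basic column. Two of these have basic columns of the same kind.

Let $y$ be the difference of the unit vectors of these two rows. Let $a_1,\dots,a_\ell$ be the coefficients in either copy, with $a_i$ the basic one. The vector $A^Ty$ vanishes outside the two copies, because their entries in $b_0$ agree. The difference of two corresponding columns of $A$ is $a_jy$. Hence

$$A\Theta A^Ty=\theta\Big(\sum_ja_j^2\Big)y,\qquad B\Theta_BB^Ty=\theta a_i^2\,y.$$

Thus $I+WW^T$ has an eigenvalue between $(1-\varepsilon)^2\ell$ and $(1-\varepsilon)^{-2}\ell$, for every $\ell$ in our list. Taking $\ell=\ell_*$ and $\varepsilon$ small gives $\tau_B\ge n/100$.

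Now let $\psi_0,\dots,\psi_H$ be the Lagrange polynomials for the nodes $\ell_0,\dots,\ell_H$. Then

$$|\psi_i(0)|=\prod_{0\le l\le H,\ l\ne i}\frac{l^2+1/4}{|l^2-i^2|}.$$

Extending the product to $l>H$ can only increase it. Euler's sine product gives

$$\prod_{l\ge1}\Big(1+\frac1{4l^2}\Big)=\frac{\sinh(\pi/2)}{\pi/2}<1.47,\qquad\prod_{l\ge1,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac12\quad(i\ge1).$$

Consequently

$$\Lambda=\sum_i|\psi_i(0)|<1.47\Big(1+\sum_{i\ge1}\frac2{4i^2+1}\Big)<2.7.$$

For small $\varepsilon$, the bound $\Lambda<3$ still holds when the nodes are replaced by the nearby eigenvalues $\lambda_0',\dots,\lambda_H'$ found above. We use these nodes from now on.

The vector $r$ in (3) can be chosen freely through $f_B$. Choose it so that $\mathrm{err}_j^2=\sum_i|\psi_i(0)|\,\phi_j(\lambda_i')^2$. Then $\mathrm{err}_0^2=\Lambda$. For $j\le H$, interpolation and the Cauchy-Schwarz inequality give

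$$1=\Big(\sum_i\psi_i(0)\phi_j(\lambda_i')\Big)^2\le\Lambda\,\mathrm{err}_j^2.$$

Hence $\mathrm{err}_j/\mathrm{err}_0\ge1/\Lambda>1/3$. □

**Corollary 10** *The bounds (2) hold for all sufficiently large $n$ and $3\le k\le n$.*

**Proof** The upper bound is Theorem 6. By (b) and (d), the pairs in Theorem 9 are relapses at level $k$. Let $j=\min\{\lfloor k/3\rfloor,L\}$. If $k\le n/1000$, then

$$R\ge(L/j)^j\ge\big(3n/(200k)\big)^{k/6}\ge(2n/k)^{k/18}.$$

Otherwise $2n/k\le2000$ and $j\ge k/200$, and $R\ge2^j-1$ suffices. □

For $k=3$, the greedy spectrum returns $\lfloor n/100\rfloor$ times to $[1,1+3/n]$. For $k=3n/100$, it returns $2^{\lfloor n/100\rfloor}-1$ times to $[1,1.03]$. Each return is followed by the behaviour in (c) and (d).

The example also passes the switching test of [1] at all these points. By (a), $m$ entries of $\Theta^{-1}$ are as small as we wish, and so is $\|K-P\|_F$. Adding $A^Ty_0$ to $c$ shifts both objectives by $b^Ty_0$ without changing $x(\mu)$, $s(\mu)$ or the Newton systems. A large shift brings the relative duality gap below $10^{-2}$ at every mark.

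## 7 Conclusions

We have determined how reliably the quality of a basis preconditioner predicts its later quality on the central path. A spectrum of width slightly below $1/n$ persists, but the basis is then optimal and the linear program is already solved. A spectrum of width slightly above $1/n$ can be lost, whichever basis is chosen afterwards. For large $n$ and $3\le k\le n$, the worst-case number of losses from width $k/n$ is $(2n/k)^{\Theta(k)}$. A threshold on the spectrum therefore cannot make an early and permanent switch safe, and a solver which switches early has reason to keep the option of switching back.

These are worst-case results for the exact central path and exact arithmetic. We have not bounded the size of the data in Theorem 9. By (6), exponentially many relapses require a doubly exponential range of $\mu$, so the example does not conflict with the computational experience in [1].

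Our upper bound concerns the best basis and each fixed basis. It does not count losses caused only by the greedy rule abandoning a basis that is still good. Bounding those, and closing the gap between the constants in (2), remain open.
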